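\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\{0,1\}^*}
\def\N{\mathbb N}
\def\NN{\mathcal N}
\def\LL{\mathcal L}
\def\PP{\mathcal P}
\def\QQ{\mathcal Q}
\def\EE{\mathcal E}
\def\SF{\mathcal S}
\def\CF{\mathcal C}
\DeclareMathOperator{\Sam}{Sam}
\DeclareMathOperator{\Com}{Com}

\begin{document}
\title{On the oracles needed for pattern recognition\\ and data compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A labelling function given by a program of length $k$ can be learned from $O(k)$ examples, but Ryabko showed that no computable predictor has a computable sample bound in $k$. We determine what lies between these extremes. To an oracle we attach two sets of computable bounds: the sample bounds of the predictors it computes, and the code length bounds, in terms of Kolmogorov complexity, of the data compressors it computes. Up to constants, each set is closed under weakening and under minimum, and the second is contained in the first. We prove that there are no other restrictions. Thus every computable growth rate from linear upwards is the best sample bound for some oracle. Also, there is a predictor of optimal sample complexity that computes no compressor with any computable bound.

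The situation changes when bounds may depend on the size $t$ of the objects. A predictor with any computable bound in $k$ computes one with the bound $O(k+\alpha(t))$, for an arbitrarily slowly growing computable $\alpha$. The strength needed for a polynomial bound $O(k^a+t^{a'})$ is determined exactly by $\min(a,a')$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A pattern recognition method is shown some objects together with their labels, and is then asked for the label of a new object. A classical recipe is Occam's razor: among the programs that agree with the examples, use a shortest one. If the labels are produced by a program of $k$ bits, then $O(k)$ examples bring the error of this recipe below any fixed level, whatever the distribution of the objects \cite{behw}.

To be more precise, let the objects be binary strings of a common size $t$, drawn independently from an unknown distribution. Occam's razor can be carried out with the halting problem as an oracle. Ryabko \cite{ry} proved that no algorithm can take its place: for a computable predictor, the number of examples needed has no computable bound in $k$. His proof turns a predictor into a data compressor, and then shows that every computable compressor fails on some very simple strings. Two questions remain. Which sample bounds can be reached with oracles weaker than the halting problem? And is the obstacle to learning the same as the obstacle to compression?

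In this work we answer both. Call a set of computable bounds a filter if it is closed under weakening and under pointwise minimum, with constants ignored. The sample bounds attainable with a given oracle form a filter. The bounds on code length in terms of Kolmogorov complexity form a second filter, contained in the first. Our main result, Theorem~\ref{th:main}, says that \emph{every} nested pair of filters arises from some oracle.

In particular, each of $k^2$, $2^k$ and the Ackermann function is the best computable sample bound relative to some oracle. Moreover, learning is strictly easier than compression. There is a predictor that matches Occam's razor up to a constant factor, and yet no compressor computed from it has code lengths bounded by a computable function of Kolmogorov complexity.

We then examine how far the lower bounds depend on the requirement that the sample size be independent of $t$. Here predictors turn out to improve themselves. Any predictor with a computable bound in $k$, however large, can be used as a subroutine to learn from $O(k+\alpha(t))$ examples, where $\alpha$ is any unbounded nondecreasing computable function (Theorem~\ref{th:speed}). Either of the bounds $O(k+t^{100})$ and $O(k^{100}+t)$ can be turned into $O(k+t)$. For polynomial bounds Ryabko's reduction has an exact converse: it is enough to save one bit on every sufficiently simple string (Theorem~\ref{th:poly}). The exponent that remains after these improvements cannot in general be lowered (Theorem~\ref{th:exp}).

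Computable learning has been studied from several directions since \cite{ry}. Soloveichik \cite{sol} showed that for total computable classifiers a computable learner has no distribution-free sample bound, while a learner with the halting oracle has one. For a fixed hypothesis class, computable PAC learning was introduced in \cite{aga} and characterized by an effective VC dimension in \cite{ste,dkrs}. Oracles have long been studied in inductive inference, where sample size is not the issue; see \cite{ab}. Learning is known to imply compression of the \emph{sample} in several settings \cite{bp,my}. Our separation concerns a single code for all strings, and does not conflict with those results.

The closest earlier work is in algorithmic randomness. Every completion of Peano arithmetic computes a compressor whose code lengths are at most the plain Kolmogorov complexity \cite{nst}, and every such compressor computes a completion \cite{kms}. Greenberg, Miller and Nies \cite{gmn} showed that for prefix-free complexity a weaker oracle is enough. Together with \cite{behw}, this gives a predictor of linear sample complexity that computes no completion of arithmetic. It gives neither intermediate rates nor learning without compression. Our constructions build on their method, and we point out below where their ideas are used.

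\section{Preliminaries}\label{sec:pre}

We write $X_t=\{0,1\}^t$. The length of a string $y$ is $|y|$, its $i$th bit is $y^i$, and $\lambda$ is the empty string. The symbol $\log$ denotes the binary logarithm. Fix a partial recursive function $U(p,x)$ that is optimal in the usual sense: for each partial recursive $V$ there is a string $p_V$ with $U(p_Vp,x)=V(p,x)$ for all $p,x$. The \emph{Kolmogorov complexity} of $y$ is $C(y)=\min\{|p|:U(p,\lambda)=y\}$. Fewer than $2^{k+1}$ strings have complexity at most $k$. We say that $A$ \emph{computes} $f$ if $f$ is computable with oracle $A$. For background see \cite{livi,dh}.

The learning model is that of \cite{ry}. A \emph{labelling function} is a partial recursive function $\eta$ with values in $\{0,1\}$ whose domain is $X_t$ for some $t=t(\eta)$. Its \emph{length} $l(\eta)$ is the least $|p|$ with $U(p,\cdot)=\eta$. Its \emph{table} is the string of its $2^t$ values. The complexity of the table differs from $l(\eta)$ by $O(1)$, since $t$ can be found by running the program on all inputs in parallel.

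A \emph{predictor} is an arbitrary function $\phi$ that assigns a label to $x\in X_t$, given $x$ and a finite sequence of labelled objects from the same $X_t$. Suppose that $n$ objects are drawn independently from a distribution $P$ on $X_{t(\eta)}$ and labelled by $\eta$. The \emph{error} of $\phi$ is then the $P$-measure of the set of objects to which it gives a wrong label. For $\epsilon,\delta\in(0,1)$, let $N(\phi,\eta,\delta,\epsilon)$ be the least $n$ such that, for every $P$, the error exceeds $\epsilon$ with probability at most $\delta$. Put
\begin{gather*}
\NN_\phi(k,t)=\max\big\{N(\phi,\eta,\tfrac12,\tfrac1{20}): l(\eta)\le k,\ t(\eta)=t\big\},\\
\NN_\phi(k)=\sup\nolimits_t\NN_\phi(k,t),
\end{gather*}
with $\max\emptyset=0$. A \emph{data compressor} is an arbitrary injection $\psi:\X\to\X$. It \emph{compresses} $y$ if $|\psi(y)|<|y|$. Its performance is measured by
$$
\LL_\psi(k)=\max\{|\psi(y)|:C(y)\le k\}.
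$$

A \emph{rate} is a computable nondecreasing function $\beta:\N\to\N$ with $\beta(k)>k$. For $f:\N\to\N\cup\{\infty\}$ we write $f\preceq\beta$ if there is a $c$ such that $f(k)\le c\,\beta(k+c)$ for all $k$. The shift of the argument makes this relation independent of the choice of $U$. A \emph{filter} is a possibly empty set of rates that is closed upwards under $\preceq$ and contains the pointwise minimum of any two of its members. For an oracle $A$ define the sets of rates
\begin{align*}
\Sam(A)&=\{\beta: \NN_\phi\preceq\beta\text{ for some predictor $\phi$ computed by $A$}\},\\
\Com(A)&=\{\beta: \LL_\psi\preceq\beta\text{ for some data compressor $\psi$ computed by $A$}\}.
\end{align*}

A class of oracles is \emph{effectively open} if it is the union of a recursively enumerable family of basic clopen sets. Its complement is then called a \emph{$\Pi^0_1$ class}. We use two standard consequences of compactness. A decreasing sequence of nonempty $\Pi^0_1$ classes has a nonempty intersection, and the indices of empty $\Pi^0_1$ classes are recursively enumerable.

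\section{Main results}\label{sec:main}

We first restate the learning problem without probability. A \emph{list system} is a family of sets $L(k,m)\subseteq X_m$, for $k\ge0$ and $m\ge1$, such that $L(k,m)$ contains every $y\in X_m$ with $C(y)\le k$. It has \emph{width} $w$ if $|L(k,m)|\le2^{w(k,m)}$ for all $k,m$.

\begin{proposition}\label{pr:lists}
There is a constant $c_1$ for which the following hold.

\noindent{\rm(a)} If $\NN_\phi(k,t)\le\beta(k,t)$ for a computable $\beta:\N^2\to\N$, then $\phi$ computes a list system of width $\beta(k+c_1,\lceil\log m\rceil+1)+2$.

\noindent{\rm(b)} A list system of width $w$, where $w$ is nondecreasing in $k$, computes a predictor $\phi$ such that, for all $\eta,\delta,\epsilon$,
$$
N(\phi,\eta,\delta,\epsilon)\le\Big\lceil\frac1\epsilon\Big(w(k,2^{t(\eta)})+\ln\frac{k+1}\delta\Big)\Big\rceil,
\qquad k=l(\eta)+c_1 .
$$
\end{proposition}

Part (a) is a counting version of Ryabko's reduction, and part (b) is the Occam bound of \cite{behw}.

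\begin{proof}
(a) Let $t=\lceil\log m\rceil+1$. A Hamming ball of relative radius $1/10$ in $X_{2^t}$ has at most $2^{2^{t-1}}$ points, because the binary entropy of $1/10$ is below $1/2$. Since $2^{t-1}\ge m$, a greedy search finds labelling functions $\eta_y$ on $X_t$, one for each $y\in X_m$, any two of which differ on more than a tenth of $X_t$. They satisfy $l(\eta_y)\le C(y)+c_1$.

Call $y$ \emph{$n$-good} if at least half of the tuples in $X_t^n$, when labelled by $\eta_y$, lead $\phi$ to an error of at most $1/20$ under the uniform distribution. This can be decided with oracle $\phi$. A fixed tuple has at most $2^n$ labellings. For each of them the function output by $\phi$ is within $1/20$ of at most one $\eta_y$. Averaging over tuples, we see that at most $2^{n+1}$ strings are $n$-good. Let $L(k,m)$ consist of the strings that are $n$-good for some $n\le\beta(k+c_1,t)$. This is a list system of the stated width.

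(b) If the sample gives two labels to one object, output $0$. Otherwise find the least $j$ such that $L(j,2^t)$ contains a table consistent with the sample, and predict by the first such table. The search ends, since every table is in some list. When the labels come from $\eta$ we have $j\le k$, so the chosen table belongs to a fixed set of at most $(k+1)2^{w(k,2^t)}$ tables. A table with error above $\epsilon$ is consistent with $n$ examples with probability at most $e^{-\epsilon n}$. The union bound finishes the proof.
\qed
\end{proof}

Every string in $X_m$ has complexity at most $m+O(1)$, so the count in (a) gives $\NN_\phi(k)\ge k-O(1)$ for every predictor. Linear sample complexity is thus optimal. The count uses only the uniform distribution. It also applies to a deterministic learner that chooses its $n$ objects adaptively, since such a learner has at most $2^n$ outputs on each $X_t$. All lower bounds below therefore hold for these active learners too.

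The main result describes all the possible pairs of sample bounds and compression bounds.

\begin{theorem}\label{th:main}
Let $\SF$ and $\CF$ be sets of rates. There is an oracle $A$ with
$$
\Sam(A)=\SF\quad\text{and}\quad\Com(A)=\CF
$$
if and only if $\SF$ and $\CF$ are filters and $\CF\subseteq\SF$.
\end{theorem}

The filter $\SF=\{\gamma:\beta\preceq\gamma\}$ gives a hierarchy with no gaps.

\begin{corollary}\label{cor:rate}
For every rate $\beta$ there is a predictor $\phi$ with $\NN_\phi\preceq\beta$ that has the following property. For any rate $\gamma$, it computes a predictor $\phi'$ with $\NN_{\phi'}\preceq\gamma$ if and only if $\beta\preceq\gamma$.
\end{corollary}

A best bound need not exist. The rates with $\gamma(k)/k\to\infty$ form a filter, so some oracle attains every such bound and no linear one.

Next let $\SF$ consist of all rates and let $\CF=\emptyset$. With Proposition~\ref{pr:lists} this separates the two tasks.

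\begin{corollary}\label{cor:sep}
There are a predictor $\phi$ and a constant $c$ such that
$$
N(\phi,\eta,\delta,\epsilon)\le\frac{c\,(l(\eta)+1)+\ln(1/\delta)}\epsilon
\qquad\text{for all }\eta,\delta,\epsilon,
$$
while for every data compressor $\psi$ computed by $\phi$, and every computable function $\gamma$, some string $y$ has $|\psi(y)|>\gamma(C(y))$.
\end{corollary}

Prefix-free complexity is at most $2C(y)+O(1)$, so this predictor computes none of the compressors of \cite{nst,gmn}. The source of the separation is as follows. A list system is in effect a compressor whose decoder is told the length of the string. This length has complexity at most $C(y)+O(1)$, so one might expect to transmit it at a bounded cost. Corollary~\ref{cor:sep} shows that no computable function of $C(y)$ pays for it.

Before proving the theorem we set up the construction of oracles. As in \cite[Section~3]{gmn}, we shrink $\Pi^0_1$ classes while keeping enough spare room to merge several of their members. Two further ingredients are needed. Lemma~\ref{lem:low} fixes the complexity of the diagonalizing string to within an additive constant. A $\Delta$-system argument, in Lemma~\ref{lem:diag}(b), merges arbitrarily many members while using little room at each length.

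Our oracles will be subsets of $\N\times\X$. The set $G_j=\{y:(j,y)\in G\}$ is the $j$th \emph{level} of $G$, and $G_{\le j}$ is the set of pairs in $G$ whose first coordinate is at most $j$. Call $G$ \emph{$v$-sparse} if $|G_j|\le2^{j+v}$ for all $j$, and \emph{sparse} if this holds for some $v\in\N$. The recursively enumerable set
$$
W=\{(j,y):C(y)\le j\}
$$
is $1$-sparse. Any $A\supseteq W$ computes the list system $L(k,m)=A_k\cap X_m$.

A \emph{gauge} is a pair $(b,\theta)$, where $b:\N^2\to\N$ is computable, and $\theta$ is either a rate or identically $\infty$. Given a gauge, call a set $H$ \emph{$c$-small} if
\begin{equation}\label{eq:small}
|H_j\cap X_m|\le2^{j+b(j,m)-c}\quad\text{and}\quad|H_j|\le2^{j+\theta(j)-c}
\qquad\text{for all }j,m.
\end{equation}
Subsets of $c$-small sets are $c$-small, and the union of two $(c+1)$-small sets is $c$-small. Any given finite set of pairs is disjoint from all $c$-small sets once $c$ is large. For a $\Pi^0_1$ class $\PP$ put
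$$
\PP^{[c]}=\{G: G\cup H\in\PP\text{ for every $c$-small }H\}.
$$
As $\PP$ is closed, it suffices here to consider finite $H$, for which smallness is decidable. Hence $\PP^{[c]}$ is a $\Pi^0_1$ class, uniformly in $\PP$ and $c$. A $\Pi^0_1$ class $\PP$ is \emph{thick} if some $\PP^{[c]}$ has a sparse member. A thick class is nonempty, and it stays thick if the gauge is decreased.

The proof of Theorem~\ref{th:main} comes after three lemmas.

\begin{lemma}\label{lem:merge}
Let $\PP$ be a $\Pi^0_1$ class, and let $\QQ\subseteq\PP^{[c]}$ be a nonempty $\Pi^0_1$ class of sparse sets. Let $\EE_y$ be uniformly effectively open classes, where $y$ ranges over a decidable set of strings. Call $G\in\QQ$ a \emph{witness} for $y$ if $G\cup H\notin\EE_y$ for every $(c+1)$-small $H$.

\noindent{\rm(a)} The strings without a witness can be enumerated, uniformly in the data.

\noindent{\rm(b)} If $y$ has no witness, then $\PP$ has a thick subclass contained in $\EE_y$.

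\noindent{\rm(c)} Let $G^1,\dots,G^M$ be witnesses for $y_1,\dots,y_M$. If
$$
D=\bigcup\nolimits_rG^r\setminus\bigcap\nolimits_rG^r
$$
is $(c+2)$-small, then $\PP\setminus\bigcup_r\EE_{y_r}$ is thick.
\end{lemma}

\begin{proof}
(a) The witnesses for $y$ form a $\Pi^0_1$ class, uniformly in $y$.

(b) Take any $G\in\QQ$. There is a $(c+1)$-small $H$ with $G'=G\cup H\in\EE_y$. Since $\EE_y$ is open, we may take $H$ finite. Then $G'$ is sparse and belongs to $\PP^{[c+1]}$. Choose a basic clopen set $\mathcal V$ with $G'\in\mathcal V\subseteq\EE_y$. For large $d$, no $d$-small set meets the finitely many coordinates on which $\mathcal V$ depends. So $G'\in(\PP\cap\mathcal V)^{[d]}$.

(c) The set $G=\bigcup_rG^r$ is sparse. Let $H$ be $(c+2)$-small. For each $r$ we have $G\cup H=G^r\cup(D\cup H)$, and $D\cup H$ is $(c+1)$-small. Hence $G\cup H\in\PP\setminus\EE_{y_r}$ for each $r$.
\qed
\end{proof}

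To apply part (c) we need witnesses that agree on the low levels, where there is little room. Those levels contain few strings, but the strings may be arbitrarily long. The next lemma confines them to a finite set with a short description.

\begin{lemma}\label{lem:low}
Let $\QQ_0$ be a nonempty $\Pi^0_1$ class of $v$-sparse sets. There is an algorithm with the following property. For every $j$, on some input $q$ of length $j+v+1$, it outputs a finite set $F$ such that the $\Pi^0_1$ class
$$
\QQ=\{G\in\QQ_0:G_{\le j}\subseteq F\}
$$
is nonempty.
\end{lemma}

\begin{proof}
Let $n$ be the minimum of $|G_{\le j}|$ over $G\in\QQ_0$. Then $n<2^{j+v+1}$. Let $q$ be $n$ written with exactly $j+v+1$ binary digits, so that $q$ determines both $n$ and $j$. Let $F_s$ be the set of pairs $(i,y)$ with $i\le j$ and $|y|\le s$. The $\Pi^0_1$ classes $\{G\in\QQ_0:|G\cap F_s|<n\}$ decrease with $s$ and have empty intersection. So one of them is empty. The algorithm searches for such an $s$ and outputs $F=F_s$. Every $G$ that attains the minimum has $G_{\le j}\subseteq F$.
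\qed
\end{proof}

\begin{lemma}\label{lem:diag}
Consider a gauge with $b(j,m)=\beta(j)$, where $\beta$ is a rate and $\beta\le\theta$. Let $\PP$ be thick, let $\Psi$ be an oracle machine, and let $\gamma$ be a rate.

\noindent{\rm(a)} If $\beta\not\preceq\gamma$, then $\PP$ has a thick subclass in which no oracle makes $\Psi$ compute a list system of width $\gamma(k)$.

\noindent{\rm(b)} If $\theta\not\preceq\gamma$, then $\PP$ has a thick subclass in which no oracle makes $\Psi$ compute a data compressor $\psi$ with $\LL_\psi\le\gamma$.
\end{lemma}

\begin{proof}
Choose $c$ and $v$ so that the class $\QQ_0$ of $v$-sparse members of $\PP^{[c]}$ is nonempty, and put $\kappa=v+c+3$. Let $j$ and $d$ be parameters, to be fixed shortly. Take $q$, $F$ and $\QQ$ from Lemma~\ref{lem:low}, and set
$$
k=j+d,\qquad M=2^{\gamma(k)+1}.
$$
For (a), let $m=|F|+\gamma(k)+1$. For $y\in X_m$, let $\EE_y$ be the class of oracles $A$ such that $\Psi^A(k,m)$ halts and outputs a list that omits $y$. For (b), let $y$ range over the strings $0^n$. Let $\EE_y$ be the class of oracles $A$ such that $\Psi^A(y)$ halts and outputs a string longer than $\gamma(k)$.

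In either case, suppose that some $y$ has no witness in $\QQ$. The first such $y$ enumerated in Lemma~\ref{lem:merge}(a) can be computed from $q$ and $d$. So $C(y)\le j+2\log d+O(1)$, with a constant independent of $j$ and $d$. Fix $d$ so large that this bound is at most $j+d=k$. Then Lemma~\ref{lem:merge}(b) gives the required subclass, whatever $j$ is. It remains to choose $j$ so that we also succeed when every $y$ has a witness.

Note first that for any $M$ witnesses the set $D$ of Lemma~\ref{lem:merge}(c) satisfies
\begin{equation}\label{eq:union}
|D_i|\le M2^{i+v}=2^{i+(\gamma(k)+\kappa)-(c+2)}\qquad\text{for all }i.
\end{equation}

(a) Since $\beta\not\preceq\gamma$, we can choose $j$ with $\beta(j)\ge\gamma(j+d)+\kappa$. There are $2^{|F|}M$ strings in $X_m$, and at most $2^{|F|}$ possibilities for $G_{\le j}$ when $G\in\QQ$. So some $M$ distinct strings have witnesses that agree on the levels up to $j$. For these witnesses $D_i$ is empty when $i\le j$. For $i>j$ we have $\theta(i)\ge\beta(i)\ge\gamma(k)+\kappa$. By (\ref{eq:union}), $D$ is $(c+2)$-small. On the thick class given by Lemma~\ref{lem:merge}(c), any list output by $\Psi^A(k,m)$ contains all $M$ strings, and $M>2^{\gamma(k)}$.

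(b) Since $\theta\not\preceq\gamma$, infinitely many $j$ satisfy $\theta(j)\ge\gamma(j+d)+\kappa$. Choose one for which also $\beta(j)\ge\kappa$. Then choose $j'\ge j$ with $\beta(j')\ge\gamma(k)+\kappa$.

Take a witness for each string $0^n$. By compactness, a subsequence of these witnesses converges to some $G^*\in\QQ$. As $F$ is finite, we may assume that all its members agree with $G^*$ on the levels up to $j$. From this subsequence choose in turn witnesses $G^1,\dots,G^M$ for distinct strings, and numbers $0=m_0<m_1<\dots<m_M$, so that on the levels up to $j'$
\begin{itemize}
\item $G^r$ agrees with $G^*$ on all strings of length less than $m_{r-1}$;
\item $G^r$ has no string of length $m_r$ or more.
\end{itemize}
Given $m_{r-1}$, convergence supplies $G^r$. Its levels are finite, which supplies $m_r$.

We check that $D$ is $(c+2)$-small. Its levels up to $j$ are empty. By (\ref{eq:union}), the second inequality of (\ref{eq:small}) holds on all levels above $j$, and the first holds on all levels above $j'$. Now let $j<i\le j'$. If $m\ge m_M$, then $D_i\cap X_m$ is empty. If $m_{r-1}\le m<m_r$, then on level $i$ the witnesses before $G^r$ have no strings of length $m$, and those after $G^r$ have the same ones as $G^*$. Therefore
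$$
|D_i\cap X_m|\le|G^r_i|+|G^*_i|\le2^{i+v+1}\le2^{i+\beta(i)-(c+2)}.
$$
So Lemma~\ref{lem:merge}(c) applies. On the resulting thick class there are $M$ distinct strings, each of which receives from $\Psi^A$ either no code or a code of length at most $\gamma(k)$. Only $M-1$ such codes exist, so $\Psi^A$ is not a total injection.
\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:main}.}
We begin with necessity. Both $\Sam(A)$ and $\Com(A)$ are closed upwards. By Proposition~\ref{pr:lists},
\begin{equation}\label{eq:sam}
\beta\in\Sam(A)\iff
\begin{array}{l}\text{for some $c$, the oracle $A$ computes}\\ \text{a list system of width }c\,\beta(k+c).\end{array}
\end{equation}
The intersection of two list systems is a list system, so $\Sam(A)$ is a filter. Given two compressors, encode $y$ by the shorter of $0\psi_0(y)$ and $1\psi_1(y)$, taking the first in case of a tie. This shows that $\Com(A)$ is a filter. If $\LL_\psi(k)\le c\,\beta(k+c)$, then the sets $\{y\in X_m:|\psi(y)|\le c\,\beta(k+c)\}$ form a list system of width $c\,\beta(k+c)+1$. Hence $\Com(A)\subseteq\Sam(A)$.

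For sufficiency, first let $\SF=\emptyset$. A computable oracle will do, by the argument of \cite{ry}. Indeed, suppose that a computable list system has width $\gamma(k)$ for a rate $\gamma$. The first string of length $\gamma(k)+1$ outside $L(k,\gamma(k)+1)$ has complexity at most $\log k+O(1)$, which is impossible for large $k$.

Now let $\SF\ne\emptyset$. Both filters are countable. List their members, repeating them if necessary. For $s\ge1$ let $\theta_s$ be the minimum of the first $s$ members of $\CF$, or $\infty$ if $\CF$ is empty. Let $\beta_s$ be the minimum of $\theta_s$ and the first $s$ members of $\SF$. Then $\beta_s\in\SF$, and $\theta_s\in\CF$ unless $\theta_s=\infty$. List also the following countably many requirements, in which $\Psi$ is an oracle machine and $\gamma$ is a rate:
\begin{itemize}
\item for $\gamma\notin\SF$: $\Psi^A$ is not a list system of width $\gamma(k)$;
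\item for $\gamma\notin\CF$: $\Psi^A$ is not a data compressor $\psi$ with $\LL_\psi\le\gamma$.
\end{itemize}

We build $\Pi^0_1$ classes $\PP_0\supseteq\PP_1\supseteq\cdots$ such that $\PP_s$ is thick for the gauge $(\beta_s,\theta_s)$. Let $\PP_0=\{A:A\supseteq W\}$, which is thick for every gauge. Since the gauges decrease, $\PP_{s-1}$ is thick for $(\beta_s,\theta_s)$. Choose a $v$-sparse $G\in\PP_{s-1}^{[c]}$, and restrict $\PP_{s-1}$ to the oracles $A$ that satisfy, for all $j$ and $m$,
\begin{equation}\label{eq:final}
|A_j\cap X_m|\le2^{j+\beta_s(j)+v+1},\qquad|A_j|\le2^{j+\theta_s(j)+v+1}.
\end{equation}
Every $G\cup H$ with $H$ $c$-small satisfies (\ref{eq:final}), so the restricted class is thick. Now take the $s$th requirement, if there is one. If $\gamma\notin\SF$ then $\beta_s\not\preceq\gamma$, and if $\gamma\notin\CF$ then $\theta_s\not\preceq\gamma$. So Lemma~\ref{lem:diag} gives a thick subclass $\PP_s$ all of whose members meet the requirement.

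Take $A\in\bigcap_s\PP_s$. By (\ref{eq:final}), for every $s$ the list system $A_k\cap X_m$ has width $k+\beta_s(k)+O(1)$. Hence $\SF\subseteq\Sam(A)$. To encode a string $y$, find the least $j$ with $y\in A_j$, and note that $j\le C(y)$. Output $1^j0$, followed by the binary position of $y$ in $A_j$, with strings ordered by length and then lexicographically. This is a data compressor computed by $A$, and $\LL_\psi(k)\le2k+\theta_s(k)+O(1)$ for every $s$. Hence $\CF\subseteq\Com(A)$.

Finally, if $\gamma$ lies outside one of the filters, then so does each rate $c\,\gamma(k+c)$. The requirements and (\ref{eq:sam}) therefore give the two reverse inclusions.
\qed

\section{On tightness of the lower bounds}\label{sec:tight}

So far the sample size was not allowed to depend on the size of the objects. In this section we ask what happens without this restriction. It turns out that the slightest computable dependence on $t$ removes the whole hierarchy of Corollary~\ref{cor:rate}.

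\begin{theorem}\label{th:speed}
Let $\phi$ be any predictor for which $\NN_\phi(k)$ has a computable upper bound. Let $\alpha:\N\to\N$ be computable, nondecreasing and unbounded. Then $\phi$ computes a predictor $\phi'$ such that, for some $c$ and all $\eta,\delta,\epsilon$,
$$
N(\phi',\eta,\delta,\epsilon)\le\frac{3\,l(\eta)+\alpha(t(\eta))+\ln(1/\delta)+c}\epsilon .
$$
\end{theorem}

By Corollary~\ref{cor:rate}, the term $\alpha(t(\eta))$ cannot be dropped.

The idea is to find short lists that contain a consistent guess at the outputs of many programs at once. For a string $p$ and $i\ge1$, let $\langle p,i\rangle$ be the number whose binary expansion is $1^{|p|+1}0p$ followed by that of $i$. Thus $\langle p,i\rangle<2^{2|p|+3}i$. Let $J(\langle p,i\rangle)$ be the $i$th bit of $U(p,\lambda)$ when this bit exists, and leave $J$ undefined elsewhere. A string $z$ is \emph{refuted at time $s$} if, for some $e\le|z|$, the computation of $J(e)$ halts within $s$ steps with a value other than $z^e$. A string that is never refuted is \emph{correct}.

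Let $Z$ be a set of strings of length at least $2^{2k+3}m$, one of which is correct. Then
\begin{equation}\label{eq:decode}
Z[k,m]=\big\{z^{\langle p,1\rangle}\dots z^{\langle p,m\rangle}: z\in Z,\ |p|\le k\big\}
\end{equation}
contains every $y\in X_m$ with $C(y)\le k$, and has at most $2^{k+1}|Z|$ elements.

The next lemma supplies such sets $Z$. Its case distinction is adapted from the proof of \cite[Proposition~2.8]{gmn}, which concerns martingales.

\begin{lemma}\label{lem:correct}
Suppose that $A$ computes a list system of width $w\ge0$. Then there is a constant $c$, and $A$ computes sets $Z(k,m)\subseteq X_m$ with $|Z(k,m)|\le2^{w(k,m)}$, such that $Z(k,m)$ contains a correct string whenever $k\ge C(0^m)+c$.
\end{lemma}

\begin{proof}
If $A$ computes the halting problem, let $Z(k,m)$ consist of one correct string. Otherwise we claim that the given lists $L(k,m)$ will do.

Suppose not. Then for each $c$ there are $k$, $m$ and a time $T(c)$ such that $k\ge C(0^m)+c$ and every member of $L(k,m)$ is refuted at time $T(c)$. These conditions are enumerable with oracle $A$, so $A$ finds such a triple from $c$.

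Let $U(q,\lambda)$ halt in exactly $s$ steps. For any $m$, define $z_m\in X_m$ by setting its $e$th bit to $J(e)$ if $J(e)$ halts within $s$ steps, and to $0$ otherwise. The string $z_m$ is not refuted at time $s$. Also $C(z_m)\le C(0^m)+2|q|+c_0$ for an absolute constant $c_0$. For the triple found from $c=2|q|+c_0$ we therefore have $z_m\in L(k,m)$. So $z_m$ is refuted at time $T(c)$, whence $s<T(2|q|+c_0)$. Thus $A$ bounds all halting times and computes the halting problem, a contradiction.
\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:speed}.}
By Proposition~\ref{pr:lists}(a), $\phi$ computes a list system of width $\beta(k)$ for some rate $\beta$. Take the sets $Z(k,m)$ from Lemma~\ref{lem:correct}, and put
$$
k_s=\beta(2s+2),\qquad t_s=\min\{t:\alpha(t)\ge k_s\},\qquad m_s=2^{2k_s+3+t_s}.
$$
These sequences are computable and tend to infinity, and $C(0^{m_s})\le\log s+O(1)$. So from some $s_0$ on, $Z_s=Z(2s,m_s)$ contains a correct string.

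Given $k$ and $m$, let $t=\lceil\log m\rceil$, and take the least $s\ge s_0$ with $k\le k_s$ and $t\le t_s$. By (\ref{eq:decode}), the sets $Z_s[k,m]$ form a list system, and $|Z_s[k,m]|\le2^{k+1+\beta(2s)}$. If $s>s_0$, then $k>k_{s-1}$ or $t>t_{s-1}$. In both cases
$$
\beta(2s)=k_{s-1}\le k+\alpha(t).
$$
The system thus has width $2k+\alpha(\lceil\log m\rceil)+O(1)$. Apply Proposition~\ref{pr:lists}(b).
\qed

\medskip
We turn to bounds that are polynomial in $k$ and $t$, the customary notion of a feasible sample size. Here the larger of the two exponents plays no role. Moreover, learning becomes equivalent to the weak form of compression that is ruled out for computable compressors by Lemma~1 of \cite{ry}. In the $O$-notation below, $k,t\ge1$.

\begin{theorem}\label{th:poly}
For a rational $a\ge1$ and an oracle $A$ the following are equivalent.

\noindent{\rm(i)} $A$ computes a predictor with $\NN_\phi(k,t)=O((k+t)^a)$.

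\noindent{\rm(ii)} For some $a'$, $A$ computes a predictor with $\NN_\phi(k,t)=O(k^a+t^{a'})$.

\noindent{\rm(iii)} For some $a'$, $A$ computes a predictor with $\NN_\phi(k,t)=O(k^{a'}+t^a)$.

\noindent{\rm(iv)} For some $c$, $A$ computes a data compressor that compresses every string $y$ with $|y|\ge c\,(C(y)+1)^a$.
\end{theorem}

The step from (iv) to (i) uses dispersers \cite{sip}. It is an analogue, for sample size, of learning from natural proofs \cite{cikk} and of the resulting speed-up in running time \cite{os}.

\begin{proof}
Clearly (i) implies (ii) and (iii). We may take $a'$ to be a positive integer.

(iii)$\Rightarrow$(i). Apply Proposition~\ref{pr:lists}(a) and then Lemma~\ref{lem:correct}. Given $k$ and $m$, let $n=2k+3+\lceil\log m\rceil$. For a suitable constant $c'$, the set $Z=Z(\lceil\log n\rceil+c',2^n)$ contains a correct string, and
$$
\log|Z|=O\big((\log n)^{a'}+n^a\big)=O(n^a).
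$$
By (\ref{eq:decode}), the sets $Z[k,m]$ form a list system of width $O(n^a)$. Proposition~\ref{pr:lists}(b) gives (i).

(ii)$\Rightarrow$(iv). Proposition~\ref{pr:lists}(a) gives a list system of width $O(k^a+(\log m)^{a'}+1)$. For a nonempty $y$, find the least $k$ with $y\in L(k,|y|)$. Encode $y$ by self-delimiting binary codes of $k$ and $|y|$, followed by the position of $y$ in this list. Let $\psi(\lambda)=\lambda$. Then $\psi$ is injective, and
$$
|\psi(y)|=O\big(C(y)^a+(\log|y|)^{a'}+1\big).
$$
If $c$ is large and $|y|\ge c\,(C(y)+1)^a$, this is less than $|y|$.

(iv)$\Rightarrow$(i). Let $Y_r=X_r\cup X_{r+1}$, a set of $3\cdot2^r$ strings. A compressed member of $Y_r$ has a code of length at most $r$. So $\psi$ compresses less than two thirds of $Y_r$.

For all $m$ and $r$ there are maps $h_1,\dots,h_{2m+6}:X_m\to Y_r$ with the following property. Whenever $S\subseteq Y_r$ and $|S|\le\frac23|Y_r|$, fewer than $2^r$ strings $y$ have all their images $h_i(y)$ in $S$. Indeed, choose the maps at random, and take a union bound over $S$ and over sets of $2^r$ strings. The property fails with probability at most
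$$
2^{3\cdot2^r}\cdot2^{m2^r}\cdot(2/3)^{(2m+6)2^r}=(8/9)^{(m+3)2^r}<1 .
$$
We take the first such family of maps, which is computable from $m$ and $r$.

Given $k$ and $m$, put $n=k+\lceil\log m\rceil+1$ and $r=d\lceil n^a\rceil$, where $d$ is a constant to be chosen. Let $L(k,m)$ be the set of $y\in X_m$ such that $\psi$ compresses every $h_i(y)$. Then $|L(k,m)|<2^r$. Suppose that $y\in X_m$ and $C(y)\le k$. The string $h_i(y)$ is computable from $y,k,i,d$, so $C(h_i(y))+1\le c'n(1+\log d)$, with $c'$ independent of $d$. Fix $d$ so large that $c\,(c'(1+\log d))^a\le d$. Then
$$
|h_i(y)|\ge dn^a\ge c\,(C(h_i(y))+1)^a
$$
for every $i$, so $y\in L(k,m)$. We have a list system of width $O(n^a)$, and Proposition~\ref{pr:lists}(b) gives (i).
\qed
\end{proof}

Finally, no further improvement of this kind is possible.

\begin{theorem}\label{th:exp}
For every rational $a\ge1$ there is an oracle $A$ that satisfies the conditions of Theorem~\ref{th:poly}, and such that every predictor $\phi$ computed by $A$ has $\NN_\phi(k,t)>\frac12(k+t)^a$ for infinitely many pairs $(k,t)$.
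\end{theorem}

\begin{proof}
Use the gauge with $b(j,m)=\lceil(j+\lceil\log(m+1)\rceil)^a\rceil$ and $\theta=\infty$. Start with the class of all $A\supseteq W$ such that $|A_j\cap X_m|\le2^{j+b(j,m)+2}$ for all $j,m$. It is thick, since it contains $W\cup H$ for every $0$-small $H$. By Proposition~\ref{pr:lists}(b), all its members satisfy (i). We pass to thick subclasses so as to meet, for every oracle machine $\Psi$ and every $d\in\N$, the requirement
\begin{equation}\label{eq:req}
\Psi^A\text{ is not a list system of width }\tfrac12(k+\log m+d)^a+d .
\end{equation}

Let $\PP$ be the current class. Choose $c$ and $v$ so that the class $\QQ$ of $v$-sparse members of $\PP^{[c]}$ is nonempty. For a large $s$ put
\begin{gather*}
F=\{(j,y):j\le s,\ |y|<2^{s-j}\},\qquad M=2^{\lfloor s^a\rfloor-v-c-2},\\
k=2\lceil\log s\rceil,\qquad m=(s+1)2^{s+v}+\lfloor s^a\rfloor .
\end{gather*}
For $y\in X_m$ define $\EE_y$ as in Lemma~\ref{lem:diag}(a). If some $y$ has no witness in $\QQ$, then the first one found has $C(y)\le\log s+O(1)\le k$. In this case Lemma~\ref{lem:merge}(b) meets the requirement.

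Suppose that every $y\in X_m$ has a witness. For $G\in\QQ$ and $j\le s$, level $j$ of $G\cap F$ consists of at most $2^{j+v}$ strings out of fewer than $2^{2^{s-j}}$. So this level can be chosen in at most $2^{2^{s+v}}$ ways, and $G\cap F$ in at most $2^{(s+1)2^{s+v}}$ ways. Hence some $M$ distinct strings have witnesses that agree on $F$. The corresponding set $D$ is disjoint from $F$, and $|D_j|\le M2^{j+v}$ for all $j$. Every pair $(j,y)\notin F$ has $b(j,|y|)\ge s^a$, so $D$ is $(c+2)$-small. By Lemma~\ref{lem:merge}(c) there is a thick subclass on which any list output by $\Psi^A(k,m)$ has at least $M$ elements. Since $k+\log m=s+O(\log s)$ and $\log M=s^a-O(1)$, this meets (\ref{eq:req}) when $s$ is large.

Take $A$ in the intersection of all these classes. Suppose that it computes a predictor with $\NN_\phi(k,t)\le\frac12(k+t)^a$ for all but finitely many pairs. As $\NN_\phi(k,t)$ is nondecreasing in $k$, the exceptional values are finite, so the bound holds everywhere up to an additive constant. Proposition~\ref{pr:lists}(a) then gives a list system that contradicts (\ref{eq:req}).
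\qed
\end{proof}

Our lower bounds say that a proposed upper bound fails infinitely often. This is what is needed to decide which upper bounds hold. We do not know whether the predictor of Corollary~\ref{cor:rate} can be chosen so that every predictor it computes needs at least $\beta(k-c)/c$ examples, for some $c$ and all large $k$.

\end{document}
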